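# A Short Proof of the Equivalence Theorem for the Two-Index Vehicle Flow Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghosal, Ho and Wiesemann showed that a vehicle routing problem with intra-route constraints is equivalent to its two-index vehicle flow model whenever the right-hand sides of the capacity constraints lie between two explicit bounds. We give a short, self-contained proof of this theorem under its original assumptions. Given a feasible flow, we partition the customers into as few paths of the flow as possible. One chain of inequalities then shows that each path is an admissible route and that it is entered from outside, and minimality forces the entering arc to start at the depot. No routes have to be traced, and subtours need no separate treatment. We also derive directly the known bounds on the summation and packing demand estimators for monotone constraint functions.

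**Keywords:** Capacitated Vehicle Routing Problem; Two-Index Vehicle Flow Model; Capacity Constraints; Path Partitions.

## 1 Introduction

In the *capacitated vehicle routing problem* (CVRP), which goes back to Dantzig and Ramser (1959), identical vehicles of limited capacity must serve a set of customers from a common depot at least cost. Many exact algorithms work with the *two-index vehicle flow model* (Laporte and Nobert, 1983; Lysgaard et al., 2004), which records only the arcs that are traveled. Its capacity constraints require every customer set $S$ to be entered at least $d(S)$ times, where $d$ is called the *demand estimator*. By changing $d$, one can use the same algorithm for many problem variants.

Ghosal et al. (2024) identify two estimators $\underline{d}$ and $\overline{d}^m$ such that every $d$ with $\underline{d} \leqslant d \leqslant \overline{d}^m$ yields a correct model. This is their Theorem 1, on which all of their stochastic and distributionally robust formulations rest. Most of its proof is spent on converting a feasible flow into a feasible route plan. The routes are traced from the depot, and they are then shown in turn to be disjoint, to cover all customers and to be admissible.

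In this paper, we start instead from a smallest partition of the customers into paths of the flow. Disjointness and coverage then hold by definition, and one capacity constraint per path suffices for the rest. We make two contributions.

(i) We prove the equivalence theorem from the definitions alone, for arbitrary intra-route constraints and every real-valued $d$ with $\underline{d} \leqslant d \leqslant \overline{d}^m$. The simplification concerns the passage from flows to route plans. For the opposite direction, we keep the standard counting argument.

(ii) As a complement, we shorten the proof of Theorem 3 of Ghosal et al. (2024), which checks these bounds for two specific estimators when admissibility is described by a monotone function and a positive budget, and each customer can be served alone.

It is classical that capacity constraints exclude both subtours and overloaded routes (Laporte and Nobert, 1983). Correct flow models were later obtained for the robust CVRP (Gounaris et al., 2013), the chance constrained CVRP (Dinh et al., 2018) and its distributionally robust counterpart (Ghosal and Wiesemann, 2020), and Ghosal et al. (2024) unify these results. The closest subsequent work is by Ota (2025), who characterizes the families of undirected forests that generalized subtour elimination constraints can represent, together with the admissible right-hand sides. That theory answers a broader question than ours. It builds on the fact that subtour elimination constraints force a forest and on a series of lemmas about minimal infeasible forests, neither of which we need.

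Our tools are old as well. Partitions of a directed graph into few paths were studied by Gallai and Milgram (1960), and joining two routes end to end is the basic step of the savings heuristic of Clarke and Wright (1964). We are not aware of an earlier proof of the equivalence theorem along these lines.

Section 2 introduces the two models, Section 3 presents the theorem and compares its proofs, and Section 4 treats the two estimators. We conclude in Section 5. Complete proofs are in the appendix.

**Notation.** We write $\mathbf{1}_S \in \{0,1\}^n$ for the indicator vector of $S \subseteq \{1,\ldots,n\}$, $\mathbf{e}_i$ for the $i$-th unit vector and $\mathbf{e}$ for the all-ones vector. A list that appears in place of a set stands for the set of its entries. Results and proofs of Ghosal et al. (2024) are quoted from the preprint of October 14, 2021.

## 2 Problem Formulation

Let $V = \{0\} \cup V_C$ consist of the depot $0$ and the customers $V_C = \{1,\ldots,n\}$. Each arc in $A = \{(i,j) \in V \times V : i \neq j\}$ has a cost $c(i,j) \geqslant 0$. A *route* is a nonempty list $\boldsymbol{R} = (R_1,\ldots,R_\nu)$ of distinct customers, and it travels the arcs $(0,R_1), (R_1,R_2), \ldots, (R_\nu,0)$. A *route plan* $\mathbf{R}$ is a set of $m$ routes that partition $V_C$. We denote by $\boldsymbol{x}(\mathbf{R}) \in \{0,1\}^A$ the indicator vector of the arcs traveled by its routes.

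The intra-route constraints are given by an arbitrary set $\mathcal{C}$ of customer lists, which we call *admissible*. A route plan is *feasible* if all of its routes are admissible. The routing problem is

$$
\text{minimize} \;\; \sum_{(i,j) \in A} c(i,j)\, x_{ij}(\mathbf{R}) \quad \text{over all feasible route plans } \mathbf{R}. \qquad (\text{VRP}(\mathcal{C}))
$$

For $\boldsymbol{x} \in \{0,1\}^A$ and $S \subseteq V_C$, let $x^-(S) = \sum_{i \in V \setminus S} \sum_{j \in S} x_{ij}$ count the selected arcs that enter $S$. The flow model for a demand estimator $d : 2^{V_C} \to \mathbb{R}_+$ is

$$
\begin{array}{lll}
\text{minimize} & \displaystyle\sum_{(i,j)\in A} c(i,j)\, x_{ij} & \\
\text{subject to} & \displaystyle\sum_{j \neq i} x_{ij} = \sum_{j \neq i} x_{ji} = \delta_i & \forall i \in V \\
& x^-(S) \geqslant d(S) & \forall \emptyset \neq S \subseteq V_C \\
& \boldsymbol{x} \in \{0,1\}^A, &
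\end{array}
\qquad (2\text{VF}(d))
$$

with $\delta_0 = m$ and $\delta_i = 1$ for all customers $i$. The equations are the *degree constraints*, and the inequalities are the *capacity constraints*.

**Equivalence.** Following Ghosal et al. (2024), we call the two problems *equivalent* if

(a) $\boldsymbol{x}(\mathbf{R})$ is feasible in 2VF($d$) for every feasible route plan $\mathbf{R}$, and

(b) every $\boldsymbol{x}$ that is feasible in 2VF($d$) equals $\boldsymbol{x}(\mathbf{R})$ for some feasible route plan $\mathbf{R}$.

Since a route plan is determined by its arcs, the map $\mathbf{R} \mapsto \boldsymbol{x}(\mathbf{R})$ is then a cost-preserving bijection between the two feasible regions.

## 3 Equivalence of VRP($\mathcal{C}$) and 2VF($d$) via Path Partitions

Both bounding estimators vanish on the empty set. For $\emptyset \neq S \subseteq V_C$, they are

$$
\underline{d}(S) = \begin{cases} 1 & \text{if every ordering of } S \text{ belongs to } \mathcal{C}, \\ 2 & \text{otherwise} \end{cases}
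$$

and

$$
\overline{d}^m(S) = \inf \left\{ J \in \mathbb{N} \,:\, \text{some feasible route plan has } J \text{ routes that together cover } S \right\},
$$

where $\inf \emptyset = \infty$.

**Theorem 1** (Ghosal et al., 2024, Theorem 1)**.** *For every set $\mathcal{C}$ and every demand estimator $d$ with $\underline{d} \leqslant d \leqslant \overline{d}^m$, the problems* VRP($\mathcal{C}$) *and* 2VF($d$) *are equivalent.*

As in the original statement, $\mathcal{C}$ need not be closed under deleting or permuting customers, $d$ need not be integral, and the instance need not be feasible.

The idea behind our proof of (b) is that a path $\boldsymbol{P}$ of selected arcs between customers can only be entered at its first customer. Its capacity constraint is therefore squeezed from both sides:

$$
1 \;\leqslant\; \underline{d}(\boldsymbol{P}) \;\leqslant\; d(\boldsymbol{P}) \;\leqslant\; x^-(\boldsymbol{P}) \;\leqslant\; 1.
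$$

Equality at the left end shows that $\boldsymbol{P}$ is admissible. Equality at the right end shows that $\boldsymbol{P}$ is entered from outside. If $\boldsymbol{P}$ belongs to a smallest partition of $V_C$ into such paths, then it must be entered from the depot, since otherwise two paths could be joined.

**Example 1.** *Let $n = 4$ and $m = 2$, and let $\mathcal{C}$ consist of all routes with at most two customers. The following two flows satisfy the degree constraints but are infeasible.*

- *The flow with the cycles $0 \to 1 \to 0$, $0 \to 2 \to 0$ and $3 \to 4 \to 3$ contains a subtour. A smallest path partition is $\{(1),(2),(3,4)\}$, and the path $(3,4)$ has $\underline{d} = 1 > 0 = x^-$.*
- *The flow with the cycles $0 \to 1 \to 0$ and $0 \to 2 \to 3 \to 4 \to 0$ contains an inadmissible route. The smallest path partition is $\{(1),(2,3,4)\}$, and the path $(2,3,4)$ has $\underline{d} = 2 > 1 = x^-$.*

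*Both defects break the same chain of inequalities, so the proof never has to tell them apart.*

Table 1 compares our argument with the original one.

| Step in the proof of (b) | Ghosal et al. (2024) | This paper |
|---|---|---|
| Obtain candidate routes | Iterative tracing from the depot | Choice of a smallest path partition |
| No customer occurs twice | Deduced from the degree constraints | Holds by definition |
| Every customer occurs | A missed customer lies on a subtour, which violates a capacity constraint | Holds by definition |
| The routes are admissible | Second use of the capacity constraints | The chain of inequalities |
| The routes are attached to the depot | Built into the tracing, which must terminate | The same chain, minimality and the degree constraints |

**Table 1.** Converting a feasible flow into a feasible route plan.

The original proof is elementary too. It can be abbreviated by quoting Euler's theorem or the decomposition of a flow into routes and subtours. The quoted result then takes over the tracing, and the two separate uses of the capacity constraints remain. Our proof needs no such result and uses the capacity constraints once.

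## 4 Bounds on Two Demand Estimators

In applications of Theorem 1, admissibility typically takes the form

$$
\boldsymbol{R} \in \mathcal{C} \quad \Longleftrightarrow \quad \varphi(\mathbf{1}_{\boldsymbol{R}}) \leqslant B, \tag{1}
$$

where $\varphi : [0,1]^n \to \mathbb{R}$ is, for instance, a worst-case risk of the vehicle load. We call $\boldsymbol{y}_1, \ldots, \boldsymbol{y}_I \in [0,1]^n$ a *packing* of $S$ of size $I$ if these vectors sum to $\mathbf{1}_S$ and $\varphi(\boldsymbol{y}_k) \leqslant B$ for all $k$. The *summation* and *packing* estimators of Ghosal et al. (2024) vanish on the empty set and are otherwise given by

$$
d^{\mathrm{S}}(S) = \max\{1, \lceil \varphi(\mathbf{1}_S)/B \rceil\}, \qquad d^{\mathrm{P}}(S) = \min\{I \in \mathbb{N} : S \text{ has a packing of size } I\}.
$$

The function $\varphi$ is *monotone* if it is non-decreasing in each argument. It is *subadditive* if $\varphi(\boldsymbol{y}+\boldsymbol{z}) \leqslant \varphi(\boldsymbol{y}) + \varphi(\boldsymbol{z})$, *additive* if this always holds with equality, and *positive homogeneous* if $\varphi(\lambda \boldsymbol{y}) = \lambda \varphi(\boldsymbol{y})$ for $\lambda > 0$. Each relation is required whenever all of its arguments lie in $[0,1]^n$.

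**Theorem 2** (Ghosal et al., 2024, Theorem 3 and Proposition 5)**.** *Let $\mathcal{C}$ be given by (1), where $\varphi$ is monotone, $B > 0$ and $\varphi(\mathbf{e}_i) \leqslant B$ for all $i \in V_C$. Then $\underline{d} \leqslant d^{\mathrm{P}} \leqslant \overline{d}^m$, and the following statements hold.*

*(i) For subadditive $\varphi$, we have $\underline{d} \leqslant d^{\mathrm{S}} \leqslant d^{\mathrm{P}}$. The last inequality is an equality if $\varphi$ is also positive homogeneous, and it can be strict otherwise.*

*(ii) For additive $\varphi$, we have $d^{\mathrm{S}} = d^{\mathrm{P}}$, and the resulting problems are exactly the deterministic CVRPs.*

*(iii) Without subadditivity, the bound $d^{\mathrm{S}} \leqslant \overline{d}^m$ can fail.*

*(iv) For convex $\varphi$, we have $d^{\mathrm{P}}(S) = \min\{I \in \mathbb{N} : \varphi(\mathbf{1}_S/I) \leqslant B\}$ for all $S \neq \emptyset$.*

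The condition $\varphi(\mathbf{e}_i) \leqslant B$ is the standing assumption of Ghosal et al. (2024) that each customer can be served, and $B > 0$ is implicit in their treatment of $d^{\mathrm{S}}$. Our proof of Theorem 2 largely follows theirs, with two shortcuts. We obtain $d^{\mathrm{P}} \leqslant \overline{d}^m$ by intersecting routes with $S$, which bypasses their intermediate estimator $\overline{d}^1$ and their Propositions 1 and 4. We also replace their average over all permutations of a packing with Jensen's inequality.

Under the assumptions of Theorem 2, Theorem 1 shows that VRP($\mathcal{C}$) is equivalent to 2VF($d^{\mathrm{P}}$), and also to 2VF($d^{\mathrm{S}}$) if $\varphi$ is subadditive.

## 5 Conclusions

For demand estimators between $\underline{d}$ and $\overline{d}^m$, the two-index vehicle flow model is correct for two reasons. A customer set is entered at least once by each route that meets it, and a path is entered at most once. The first fact makes the capacity constraints valid. The second, applied to a smallest path partition, makes them sufficient.

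## Appendix: Proofs

**Proof of Theorem 1.** To show (a), let $\mathbf{R}$ be a feasible route plan. The binary vector $\boldsymbol{x} = \boldsymbol{x}(\mathbf{R})$ satisfies the degree constraints because the $m$ routes partition $V_C$. Fix $\emptyset \neq S \subseteq V_C$. The routes start at the depot and share no arc, so each route that meets $S$ contributes its own arc to $x^-(S)$. These routes cover $S$, and hence $x^-(S) \geqslant \overline{d}^m(S) \geqslant d(S)$.

To show (b), let $\boldsymbol{x}$ be feasible in 2VF($d$), and consider only the arcs $(i,j)$ with $x_{ij} = 1$. Every customer then has exactly one incoming and one outgoing arc. A *path* is a nonempty list of distinct customers with an arc from each entry to the next. Single customers are paths, so we can choose a partition $\mathbf{R}$ of $V_C$ into as few paths as possible.

Fix $\boldsymbol{P} \in \mathbf{R}$. Every customer of $\boldsymbol{P}$ after the first receives its incoming arc from within $\boldsymbol{P}$, and thus

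$$
1 \;\leqslant\; \underline{d}(\boldsymbol{P}) \;\leqslant\; d(\boldsymbol{P}) \;\leqslant\; x^-(\boldsymbol{P}) \;\leqslant\; 1.
$$

Equality holds throughout, so $\boldsymbol{P} \in \mathcal{C}$ and the arc into the first customer of $\boldsymbol{P}$ starts at a node $i \notin \boldsymbol{P}$. If $i$ were a customer, it would be the last on its own path, because its only outgoing arc leaves that path. Appending $\boldsymbol{P}$ to that path would give a smaller partition. Hence $i = 0$.

The arcs into customers are therefore exactly the arcs along the paths and one arc from the depot to the start of each path. As the depot has $m$ outgoing arcs, there are $m$ paths. A customer's outgoing arc is missing from this list, and so ends at the depot, exactly when the customer is the last on its path. Thus $\mathbf{R}$ is a feasible route plan with $\boldsymbol{x} = \boldsymbol{x}(\mathbf{R})$. $\square$

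**Proof of Theorem 2.** Fix $\emptyset \neq S \subseteq V_C$. The vectors $\mathbf{e}_i$, $i \in S$, form a packing, so $d^{\mathrm{P}}(S)$ is well defined. Both $d^{\mathrm{S}}(S)$ and $d^{\mathrm{P}}(S)$ are positive integers that equal $1$ exactly when $\varphi(\mathbf{1}_S) \leqslant B$, so both are at least $\underline{d}(S)$. If $J$ routes of a feasible route plan cover $S$, then by monotonicity the indicator vectors of their intersections with $S$ form a packing of size $J$. Hence $d^{\mathrm{P}}(S) \leqslant \overline{d}^m(S)$.

We turn to (i) and (ii). If $\varphi$ is subadditive, then every packing of size $I$ gives $\varphi(\mathbf{1}_S) \leqslant \sum_k \varphi(\boldsymbol{y}_k) \leqslant IB$, so $d^{\mathrm{S}}(S) \leqslant d^{\mathrm{P}}(S)$. If $\varphi$ is positive homogeneous or additive, then $I = d^{\mathrm{S}}(S)$ satisfies $\varphi(\mathbf{1}_S/I) = \varphi(\mathbf{1}_S)/I \leqslant B$. Thus $I$ copies of $\mathbf{1}_S/I$ form a packing, and $d^{\mathrm{P}}(S) \leqslant d^{\mathrm{S}}(S)$. For additive $\varphi$, condition (1) reads $\sum_{i \in \boldsymbol{R}} q_i \leqslant B$ with the demands $q_i = \varphi(\mathbf{e}_i) \geqslant \varphi(\mathbf{0}) = 0$. Conversely, a deterministic CVRP with demands $\boldsymbol{q} \geqslant \mathbf{0}$ and capacity $B$ arises from $\varphi(\boldsymbol{y}) = \boldsymbol{q}^\top \boldsymbol{y}$.

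For the counterexamples in (i) and (iii), take $n = m = 3$, $B = 1$ and $\varphi(\boldsymbol{y}) = (\mathbf{e}^\top \boldsymbol{y})^p$ with $p > 0$. Since $\varphi(\boldsymbol{y}) \leqslant 1$ exactly when $\mathbf{e}^\top \boldsymbol{y} \leqslant 1$, we have $d^{\mathrm{P}}(V_C) = \overline{d}^m(V_C) = 3$, whereas $d^{\mathrm{S}}(V_C) = \lceil 3^p \rceil$. The subadditive choice $p = 1/2$, which is the example of Ghosal et al. (2024), gives $d^{\mathrm{S}}(V_C) = 2$. The choice $p = 2$ gives $d^{\mathrm{S}}(V_C) = 9$.

Finally, for (iv), let $\varphi$ be convex. If $S$ has a packing of size $I$, then Jensen's inequality gives $\varphi(\mathbf{1}_S/I) \leqslant \frac{1}{I}\sum_k \varphi(\boldsymbol{y}_k) \leqslant B$. Conversely, if $\varphi(\mathbf{1}_S/I) \leqslant B$, then $I$ copies of $\mathbf{1}_S/I$ form a packing. $\square$
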